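# Quantized Boosting with Integer Arithmetic and the Optimal Number of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boosting algorithm keeps one weight per example, and the precision of these weights determines how much it must store and communicate. Nock and Williamson (2019) showed that boosting can be run in integer arithmetic and gave a sufficient condition for quantizing its weights. We determine how many weight values are needed. For a weak learner with edge $\gamma$, let $R=((1+\gamma)/(1-\gamma))^2$. The smallest training error that a linear ensemble can guarantee with $K$ weight values is $R^{-K}$, up to logarithmic factors. Equivalently, error $\varepsilon$ takes

$$\frac{\ln(1/\varepsilon)\pm O(\ln\ln(1/(\varepsilon\gamma)))}{2\ln\frac{1+\gamma}{1-\gamma}}$$

values, uniformly in $\varepsilon,\gamma\le1/2$. The upper bound comes from an integer algorithm whose only memory of past rounds is its quantized weights. It approaches the optimal leading constant while keeping AdaBoost's order of rounds and storing $\log_2(1/\gamma)+O(1)$ bits per example, whatever the target error. The lower bound covers adaptive and stochastic quantizers, with unlimited memory, unlimited rounds and arbitrary leveraging coefficients.

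## 1. Introduction

Boosting was designed to turn a small advantage over random guessing into high accuracy in few rounds. Its classical analyses treat weights as real numbers that cost nothing to store. On a device with little memory, or across a network, their precision is a resource too.

Nock & Williamson (2019), hereafter NW, studied this resource under three headings: (i) `quantization`, (ii) `encoding` and (iii) `operations`. They introduced the Q-loss, whose weight update is rational. Their main results show that their algorithm RATBOOST decreases its surrogate at a boosting rate (their Theorem 7), and that it still does so if the quantization error is dominated by the edge (their Theorem 8 and Lemma 9).

These results leave the cost of quantization open. They bound a surrogate that is unbounded below, which does not by itself bound the training error. They also use an *unnormalized* edge. If the usual, normalized edge is $\gamma$, the unnormalized edge that one can promise while the training error exceeds $\varepsilon$ is of order $\gamma\varepsilon$. NW's condition then asks for order $1/(\gamma\varepsilon)$ weight values, and their bound on the rounds scales as $(\gamma\varepsilon)^{-2}$. No converse is given.

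We present an algorithm, LADDERBOOST, that reaches training error $\varepsilon$ in $O(\gamma^{-2}\ln(1/\varepsilon))$ rounds under the usual weak learning assumption. For any fixed slack $\xi>0$, it has the following properties.

(i) `quantization`: it uses $(1+O(\xi))(\ln(1/\varepsilon)+O(1))/\ln R$ weight values.

(ii) `encoding`: its weights are bounded integers, stored in $\log_2(1/\gamma)+O(1)$ bits per example on average. No finer copy is kept.

(iii) `operations`: it needs integer arithmetic and comparisons, plus random draws if the weak hypotheses are not binary.

It also recovers NW's guarantee on the Q-loss from the normalized edge.

We then show that (i) is optimal, including its constant, among all algorithms that output a linear combination of weak hypotheses. If $\varepsilon^*(K,\gamma)$ is the best error attainable with $K$ nonzero weight values, then for absolute constants $c,C>0$,

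$$\frac{c\,R^{-K}}{\ln^2(R^K/\gamma)}\;\le\;\varepsilon^*(K,\gamma)\;\le\;C\,R^{-K}\ln(eR^K).\tag{1}$$

The paper is organized as follows. §2 reviews earlier work and §3 fixes the model. §4 builds the weights and their update, §5 gives the boosting theorem, §6 gives the lower bounds and §7 concludes. Proofs are in the supplementary material (SM) that follows the references.

## 2. Related work

NW is the closest work on `quantization`. Low-precision gradients for boosted trees were studied by Devos et al. (2019) and Shi et al. (2022). The latter bound the effect of stochastic rounding on the gain of a split in a large leaf. We also use stochastic rounding, a standard device in learning (Golovin et al., 2013; Gupta et al., 2015).

Classical boosters give upper bounds implicitly. With binary hypotheses and a fixed step, a weight is a function of a mistake count (Freund, 1995; Freund & Schapire, 1996). This gives $O(\gamma^{-2}\ln(1/\varepsilon))$ values and $2\log_2(1/\gamma)+\log_2\ln(1/\varepsilon)+O(1)$ bits per example. One can also round the weights of a smooth booster (Kale, 2007; Barak et al., 2009) to a geometric grid before each call to the weak learner. This gives $O(\gamma^{-1}\ln(1/(\varepsilon\gamma)))$ values, with finer weights kept in memory. We borrow multiplicative updates and weight capping from these works. Our upper bound adds the sharp constant and removes the finer weights. We know of no earlier matching lower bound on the number of values.

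Saturating counters go back at least to Hellman & Cover (1970), where the same ratio $R$ governs finite-memory tests between two coins. Our lower bounds rest on the duality between weak learning and linear separability (Freund & Schapire, 1996; Shalev-Shwartz & Singer, 2010). The sharpest one also uses the random subspaces of Kashin (1977) and Garnaev & Gluskin (1984), in the spirit of neighborly polytopes (Donoho & Tanner, 2005).

On `encoding`, memory lower bounds are known for prediction with experts (Srinivas et al., 2022; Woodruff et al., 2023). Our complementary bound on stored bits is a volume argument of the kind used by Woodworth & Srebro (2019) in convex optimization.

## 3. Definitions

▷ **Batch learning**: we write $[m]\doteq\{1,\dots,m\}$ and $z_+\doteq\max\{z,0\}$. The sample is $\mathcal S=\{(\boldsymbol x_i,y_i),i\in[m]\}$, with $y_i\in\{-1,1\}$. The *training error* of a real-valued classifier $H$ is the fraction of indices with $y_iH(\boldsymbol x_i)\le0$. Throughout, $\gamma\in(0,1/2]$ and

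$$R\doteq\left(\frac{1+\gamma}{1-\gamma}\right)^2,\qquad\text{so that}\quad \ln R\ge4\gamma .$$

From here on, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

▷ **Weak learners**: given nonzero weights $\boldsymbol w\in\mathbb R_+^m$, the weak learner $\mathrm{WL}(\mathcal S,\boldsymbol w)$ returns a hypothesis $h$. We put $u_i\doteq y_ih(\boldsymbol x_i)$ and call $\eta\doteq\boldsymbol w\cdot\boldsymbol u/\|\boldsymbol w\|_1$ the *edge*. A *$\gamma$-weak learner* satisfies, at every call:

**(M)** $|h(\boldsymbol x_i)|\le1$ for all $i$;

**(WLA)** $\eta\ge\gamma$.

Up to scaling, (M) is the boundedness condition of NW's Lemma 9. Their weights lie in $[0,1]$, so their weak learning assumption implies (WLA), after negating $h$ if needed. We call $h$ *binary* if it takes values in $\{-1,1\}$.

▷ **Quantized boosters**: a *booster* calls WL finitely many times and outputs a linear combination of the hypotheses received. It may be randomized, and it may choose all coefficients at the end. It is a *$K$-level* booster if every vector passed to WL has at most $K$ distinct nonzero values. These values may change freely between calls, so NW's regular, stochastic and adaptive schemes are all covered.

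We call $(K,\varepsilon)$ *attainable* if, for every $m$, some $K$-level booster has training error at most $\varepsilon$ with probability at least $1/2$, for every sample of size $m$ and every $\gamma$-weak learner. We let $\varepsilon^*(K,\gamma)$ be the infimum of the attainable $\varepsilon$, and $K^*(\varepsilon,\gamma)$ the least attainable $K$.

## 4. The weight ladder

We start with the values that a weight may take.

**Definition 1** *For $\beta>1$, the ladder is the integer sequence*

$$\omega(0)\doteq0,\qquad\omega(k+1)\doteq\lfloor\beta\,\omega(k)\rfloor+1 .\tag{2}$$

The ladder grows linearly at first and geometrically afterwards.

**Lemma 2** *For all $k\ge0$, we have $\omega(k)\ge k$ and $\beta^k\le e\beta\max\{1,(\beta-1)\omega(k)\}$.*

(proof in SM, Section A) Fix positive integers $K$ and $A$. A *state* is a vector $\boldsymbol k\in\{0,\dots,K\}^m$, and it gives example $i$ the weight $\omega(k_i)$. Let

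$$W(\boldsymbol k)\doteq\sum_i\omega(k_i),\qquad \boldsymbol k^-\doteq((k_i-1)_+)_{i\in[m]} .$$

The state is *balanced* if $W(\boldsymbol k^-)<Am\le W(\boldsymbol k)$. For bits $\boldsymbol b\in\{0,1\}^m$, we define the update

$$\boldsymbol b\diamond\boldsymbol k\doteq\begin{cases}\hat{\boldsymbol k}^-&\text{if }W(\hat{\boldsymbol k}^-)\ge Am,\\ \hat{\boldsymbol k}&\text{otherwise,}\end{cases}\qquad\text{where }\hat k_i\doteq\min\{K,k_i+b_i\}.\tag{3}$$

Marked examples climb one step. Then all examples descend one step if the total weight allows it. The counters forget at both ends of the ladder, but they still control how often most examples are marked. Let $\varphi(p)\doteq\log_\beta(1+(\beta-1)p)$.

**Lemma 3** *Suppose $A(\beta-1)\ge1$ and $\omega(K)\ge2\beta^3A/\varepsilon$. Starting from a balanced state, apply (3) with arbitrary $\boldsymbol b_1,\dots,\boldsymbol b_T$. Let $p_t$ be the mean of $\boldsymbol b_t$ under the normalized weights just before update $t$. Then every state is balanced and has $W\le\beta^2Am$. If $\boldsymbol k$ is the final state, fewer than $\varepsilon m/2$ indices $i$ violate*

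$$\sum_{t=1}^Tb_{ti}\;\le\;k_i+\sum_{t=1}^T\varphi(p_t)+\frac{4T}{A}+2+\frac{\beta^2}{\ln\beta}.\tag{4}$$

(proof in SM, Section A) The important term is $4T/A$. Charging each rounding in (2) separately would give order $T/(A\ln\beta)$, which would force an average weight of order $\gamma^{-2}$. But an example descends through the same integers that it climbed, so the roundings cancel to first order. An average weight of order $\gamma^{-1}$ is then enough.

## 5. Boosting ensembles

Algorithm 1 marks an example when the weak hypothesis errs on it. For real-valued hypotheses, the mark is drawn at random.

---

**Algorithm 1** LADDERBOOST

**Input** sample $\mathcal S$, number of rounds $T$, parameters $\gamma,\xi\in(0,1/2]$ and $\varepsilon\in(0,1]$;

Step 1: let $\theta\leftarrow(1-\xi)\gamma$, $\;\beta\leftarrow\left(\frac{1+\theta}{1-\theta}\right)^2$, $\;A\leftarrow\lceil32/(\xi\gamma)\rceil$, $\;K\leftarrow\min\{k:\omega(k)\ge2\beta^3A/\varepsilon\}$;

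Step 2: let $k_i\leftarrow\min\{k:\omega(k)\ge A\}$ for all $i\in[m]$;

Step 3: **for** $t=1,\dots,T$

  Step 3.1: let $h_t\leftarrow\mathrm{WL}(\mathcal S,(\omega(k_i))_{i\in[m]})$;

  Step 3.2: for each $i$, draw $b_{ti}\in\{0,1\}$ with mean $(1-y_ih_t(\boldsymbol x_i))/2$;

  Step 3.3: let $\boldsymbol k\leftarrow\boldsymbol b_t\diamond\boldsymbol k$;

**Return** $H_T=\sum_th_t$.

---

When the parameters and the values $h_t(\boldsymbol x_i)$ are rational, every step can be done exactly with integer $+,-,\times$, Euclidean division, comparisons and uniform random integers. Past hypotheses are never read again. The analysis does not use rationality.

**Convergence and quantization.** The following is our boosting theorem.

**Theorem 4** *Run LADDERBOOST with a $\gamma$-weak learner.*

*(i) It is a $K$-level booster, with*

$$K\;\le\;(1+4\xi)\cdot\frac{\ln(1/(\xi\varepsilon))+19}{\ln R}.\tag{5}$$

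*(ii) Its weights are integers of size $O(1/(\xi\gamma\varepsilon))$. Between rounds, its state can be encoded in $m(\log_2(1/(\xi\gamma))+15)$ bits.*

*(iii) Let $\delta\in(0,1)$ and*

$$T\;\ge\;\frac{C}{\xi^2\gamma^2}\ln\frac1{\xi\varepsilon\delta}.\tag{6}$$

*With probability at least $1-\delta$, fewer than $\varepsilon m$ examples have $y_iH_T(\boldsymbol x_i)<\xi\gamma T/2$. If the hypotheses are binary, the algorithm is deterministic and $T\ge C\xi^{-1}\gamma^{-2}\ln(1/(\xi\varepsilon))$ suffices.*

(proof in SM, Section B) Taking $\varepsilon=1/m$ gives zero training error. For fixed $\xi$ and $\delta$, the number of rounds has the order $\gamma^{-2}\ln(1/\varepsilon)$, which is optimal for majority votes even without quantization (Freund, 1995).

**Recovering the Q-loss guarantee.** Up to an additive constant, NW's surrogate with parameter $\varrho>0$ is

$$F^Q(z)=-\varrho\ln(2+|z|/\varrho)+(-z)_+ .$$

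Their Theorems 7 and 8 bring its sample mean down to $F^Q(z^*)$ in order $\gamma^{-2}\ln(1+z^*/(2\varrho))$ rounds, with $\gamma$ the unnormalized edge. For $z^*\ge\varrho$, we obtain the same order from the normalized edge.

**Corollary 5** *Let $z^*\ge0$. Run LADDERBOOST with a $\gamma$-weak learner, $\xi=1/2$, $\varepsilon=1/m$ and $T\ge C\gamma^{-2}\ln(2+z^*/\varrho)$. With $a\doteq8(z^*+\varrho)/(\gamma T)$,*

$$\mathbb E\left[\frac1m\sum_iF^Q(a\,y_iH_T(\boldsymbol x_i))\right]\le F^Q(z^*).$$

(proof in SM, Section C)

**Remark 6** Using quantized weights as the only memory needs more than a small rounding error at each step. In NW's notation, take $M=\varrho=1$, $\zeta=1/2$, $\pi=0$ and $\gamma=1/n$, with $n\ge4$ even. Their Lemma 9 allows the grid $\{0,\gamma,\dots,1\}$. Let $h$ be binary and correct on a fraction $1/2+\gamma$ of the sample.

At the initial weights $1/2$, the unnormalized edge and the coefficient of $h$ both equal $\gamma$. Each weight moves by $\gamma/(4+2\gamma)<\gamma/2$ and is rounded back to $1/2$. The weak learner can therefore return $h$ forever, and the surrogate risk tends to $+\infty$. So their assumption (Q) must be read as bounding the *accumulated* deviation from the exact weights, which the grid size alone does not ensure. Theorem 4 needs no such assumption.

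## 6. No better boosting with $K$ weights

Suppose that a positive vector $\boldsymbol g$ satisfies $\|\boldsymbol w-\lambda\boldsymbol g\|_1\ge\gamma\|\boldsymbol w\|_1$ for every scalar $\lambda$ and every $\boldsymbol w$ with at most $K$ nonzero values. By duality, a weak learner can then always answer with $\boldsymbol u\perp\boldsymbol g$. No linear combination of such answers has all its coordinates positive.

To find $\boldsymbol g$, we measure how well a weight value $v$ approximates a target $x>0$ by

$$\Lambda(v,x)\doteq\big(\gamma(v+x)-|v-x|\big)_+ .$$

On the harmonic profile $r\mapsto1/r$, all positive values do equally well. The quantizer therefore gains nothing from choosing them adaptively.

**Lemma 7** *For $x>0$ and $v\ge0$, we have $\Lambda(0,x)=0$ and $\Lambda(v,x)\le2\gamma x$. For $v,a>0$, the map $r\mapsto\Lambda(v,a/r)$ is unimodal and*

$$\int_0^\infty\Lambda(v,a/r)\,dr=a\gamma\ln R .\tag{7}$$

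(proof in SM, Section D) In the rest of this section, $\mathcal S$ is any sample with $m$ distinct observations. Every $\boldsymbol u\in[-1,1]^m$ is then realized by some hypothesis. Our first bound is explicit and holds for all $m$.

**Theorem 8** *For every $K\ge1$, there is a deterministic $\gamma$-weak learner against which every $K$-level booster misclassifies at least*

$$\left\lfloor\frac{m}{8(K+\lceil1/\gamma\rceil)R^K}\right\rfloor$$

*examples. For boosters with nonnegative coefficients, the weak hypotheses can be taken binary.*

(proof in SM, Section D) This identifies the exponent for fixed $\gamma$, but it loses a factor $1/\gamma$. The proof forces only one mistake per block of examples, and a block must have more than $K$ examples. To reduce the loss, we replace the line spanned by $\boldsymbol g$ with a subspace, which forces many mistakes per block.

**Theorem 9** *For every $K\ge1$ and $m\ge CR^{2K}/\gamma^2$, there is a deterministic $\gamma$-weak learner against which every $K$-level booster has training error at least*

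$$\frac{c\,R^{-K}}{\ln^2(R^K/\gamma)} .$$

(proof in SM, Section E) In both theorems, the weak learner is fixed before the booster is chosen, and the conclusion holds on every run. Together with Theorem 4, this gives the result announced in the introduction.

**Corollary 10** *The bounds (1) hold for all $K\ge1$ and $\gamma\in(0,1/2]$. For all $\varepsilon,\gamma\in(0,1/2]$,*

$$K^*(\varepsilon,\gamma)=\frac{\ln(1/\varepsilon)\pm O(\ln\ln(1/(\varepsilon\gamma)))}{\ln R}.$$

(proof in SM, Section F) We finish with the number of stored bits.

**Theorem 11** *Suppose a booster makes at most $T$ calls, and each weight vector is a function of the sample, the round number, a random seed and $B$ stored bits. If it reaches zero training error with probability at least $1/2$ against every $\gamma$-weak learner, then*

$$B\;\ge\;(m-1)\log_2\frac1{4\gamma}-\log_2(2T).$$

(proof in SM, Section G) For fixed $\xi$ and zero training error, Theorem 4(ii) is thus optimal up to $O(1)$ bits per example whenever $\log(T/\gamma)=O(m)$.

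## 7. Discussion and Conclusion

Up to logarithmic factors, each additional weight value divides the best attainable training error by $((1+\gamma)/(1-\gamma))^2$. A fixed integer ladder attains this rate. In the worst case, learning the quantizer, keeping exact weights in memory and refitting the coefficients cannot improve it.

The results have limits. The lower bounds concern linear ensembles and weak learners constrained only by (M) and (WLA). They do not cover weak learners restricted to a class of small capacity, for which random rounding errors can average out. They are therefore compatible with the good results at two or three bits reported by NW and by Shi et al. (2022).

Our upper bound assumes bounded hypotheses, whereas NW's Theorems 7 and 8 assume only a bounded second moment. It gives margins and makes no claim about class probability estimates. We have not optimized the absolute constants or run experiments. The logarithmic gap in (1) remains open.

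## Supplementary Material

### A. Proofs of Lemmas 2 and 3

**Lemma 2.** By (2), $\omega(k+1)\ge\omega(k)+1$ and $\omega(k+1)\ge\beta\omega(k)$. The first inequality gives $\omega(k)\ge k$. Let $n\doteq\lceil1/(\beta-1)\rceil$, so that $\beta^n\le\beta\cdot\beta^{1/(\beta-1)}\le e\beta$. This settles $k\le n$. For $k\ge n$, we have $(\beta-1)\omega(k)\ge(\beta-1)n\beta^{k-n}\ge\beta^{k-n}$. ∎

**Lemma 3.** Define the rounding residuals and their sums by

$$e_k\doteq\omega(k+1)-\beta\omega(k)\in(0,1],\qquad V(\boldsymbol k)\doteq\sum_i\sum_{j<k_i}e_j .$$

Then $0\le V\le W$ by Lemma 2. For every state,

$$W(\boldsymbol k)=\beta W(\boldsymbol k^-)+V(\boldsymbol k)-V(\boldsymbol k^-),\qquad 0\le V(\boldsymbol k)-V(\boldsymbol k^-)\le m.\tag{8}$$

*Balance.* Let $\boldsymbol k$ be balanced. Since $1\le(\beta-1)A$, (8) and (2) give

$$Am\le W(\boldsymbol k)\le(\beta A+1)m\le\beta^2Am,\qquad Am\le W(\hat{\boldsymbol k})\le\beta W(\boldsymbol k)+m\le\beta^4Am .$$

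If no descent occurs, $\hat{\boldsymbol k}$ is balanced. If one occurs, the new state has weight at least $Am$ and is coordinatewise at most $\boldsymbol k$. A further descent would leave weight at most $W(\boldsymbol k^-)<Am$, so the new state is again balanced.

We now track the potential

$$\Psi(\boldsymbol k)\doteq\ln W(\boldsymbol k)-\frac{V(\boldsymbol k)}{Am}.$$

*Climbing.* Call an index *saturated* in round $t$ if $k_i=K$ and $b_{ti}=1$. Let $n_t$ be the number of such indices. Put $X\doteq W(\boldsymbol k)(1+(\beta-1)p_t)$, which lies in $[Am,\beta^3Am]$. Then

$$W(\hat{\boldsymbol k})=X-(\beta-1)\omega(K)n_t+V(\hat{\boldsymbol k})-V(\boldsymbol k).$$

Use $\ln(X+y)\le\ln X+y/X$, together with $V(\hat{\boldsymbol k})\ge V(\boldsymbol k)$, $\beta-1\ge\ln\beta$ and the assumption on $\omega(K)$. This gives

$$\Psi(\hat{\boldsymbol k})-\Psi(\boldsymbol k)\le\left(\varphi(p_t)-\frac{2n_t}{\varepsilon m}\right)\ln\beta.\tag{9}$$

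*Descending.* Suppose a descent occurs, and let $y\doteq V(\hat{\boldsymbol k})-V(\hat{\boldsymbol k}^-)\in[0,m]$. By (8),

$$\ln W(\hat{\boldsymbol k})-\ln W(\hat{\boldsymbol k}^-)=\ln\beta-\ln\left(1-\frac y{W(\hat{\boldsymbol k})}\right)\ge\ln\beta+\frac{y}{\beta^4Am}.$$

Hence

$$\Psi(\hat{\boldsymbol k})-\Psi(\hat{\boldsymbol k}^-)\ge\ln\beta-\frac{1-\beta^{-4}}A\ge\left(1-\frac4A\right)\ln\beta.\tag{10}$$

*Summing.* Let $D\le T$ be the number of descents, and let $f\doteq\sum_tn_t$. The first and last states are balanced, so $\Psi$ falls by at most $2\ln\beta+\beta^2$ overall. Summing (9) and (10) yields

$$D+\frac{2f}{\varepsilon m}\le\sum_t\varphi(p_t)+\frac{4T}A+2+\frac{\beta^2}{\ln\beta}.\tag{11}$$

Let $f_i$ count the rounds in which $i$ is saturated. Its final counter satisfies $k_i\ge\sum_tb_{ti}-f_i-D$. Since $\sum_if_i=f$, fewer than $\varepsilon m/2$ indices have $f_i>2f/(\varepsilon m)$. For all other indices, (11) gives (4). ∎

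### B. Proof of Theorem 4

We have $\gamma/2\le\theta\le\gamma\le1/2$ and $\beta-1=4\theta/(1-\theta)^2$. Therefore

$$\beta\le9,\qquad2\gamma\le\ln\beta\le\beta-1\le16\gamma,\qquad A\le\frac{33}{\xi\gamma},\qquad1\le A(\beta-1)\le\frac{528}\xi .\tag{12}$$

The initial state is balanced, so Lemma 3 applies.

**(i)** By minimality, $\omega(K-1)<2\beta^3A/\varepsilon$. Lemma 2 and (12) give

$$\beta^K\le\frac{2e\beta^5A(\beta-1)}{\varepsilon}\le\frac{e^{19}}{\xi\varepsilon}.$$

Moreover,

$$\ln R-\ln\beta=\int_\theta^\gamma\frac{4\,dx}{1-x^2}\le\frac{16}3\xi\gamma\le\frac43\xi\ln R .$$

Since $(1-4\xi/3)^{-1}\le1+4\xi$ for $\xi\le1/2$, we obtain (5).

**(ii)** We have $\omega(K)\le2\beta^4A/\varepsilon+1=O(1/(\xi\gamma\varepsilon))$. Also $\sum_ik_i\le W(\boldsymbol k)\le\beta^2Am$. Let $j\doteq\lceil\log_2(\beta^2A)\rceil$. Following Golomb (1966), write the $j$ low bits of each $k_i$, then $\lfloor k_i/2^j\rfloor$ in unary, then a stop bit. The unary parts total at most $m$ bits. The whole code has length at most $m(j+2)\le m(\log_2(1/(\xi\gamma))+15)$.

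**(iii)** The function $\varphi$ is concave. At $p=(1-\theta)/2$ we have $1+(\beta-1)p=\sqrt\beta$. The tangent at this point gives

$$\varphi(p)\le\frac12+\kappa\left(p-\frac{1-\theta}2\right),\qquad\kappa\doteq\frac{\beta-1}{\sqrt\beta\ln\beta}.\tag{13}$$

Here $\kappa=\sinh(y)/y$ with $y=\frac12\ln\beta\le\ln3$, so $1\le\kappa\le5/4$.

Let $u_{ti}\doteq y_ih_t(\boldsymbol x_i)$, let $\eta_t$ be the edge of $h_t$, and put

$$s_i\doteq y_iH_T(\boldsymbol x_i),\qquad Z_i\doteq\sum_{t=1}^T\left[\frac{1-u_{ti}}2-b_{ti}+\kappa\left(p_t-\frac{1-\eta_t}2\right)\right].$$

For every $i$ satisfying (4), substituting (13) and rearranging gives

$$s_i\ge\kappa\sum_t(\eta_t-\theta)-\frac{8T}A-2k_i-2Z_i-4-\frac{2\beta^2}{\ln\beta}.$$

By (WLA), the choice of $A$ and (12),

$$s_i\ge\frac34\xi\gamma T-2k_i-2Z_i-\frac{83}\gamma.\tag{14}$$

Given the past and $h_t$, the $t$-th term of $Z_i$ has mean zero and lies in an interval of length at most $9/4$. Hoeffding's lemma yields

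$$\mathbb E\,e^{\lambda Z_i}\le e^{\lambda^2T}\quad\text{for all }\lambda.\tag{15}$$

Thus $\mathbb P[Z_i>\xi\gamma T/16]\le\exp(-\xi^2\gamma^2T/1024)$, which is at most $\varepsilon\delta/2$ under (6). By Markov's inequality, with probability at least $1-\delta$, fewer than $\varepsilon m/2$ indices have $Z_i>\xi\gamma T/16$.

By (i), $2K+83/\gamma\le\xi\gamma T/8$ once $T\ge C\xi^{-1}\gamma^{-2}\ln(1/(\xi\varepsilon))$. Outside the two exceptional sets, (14) then gives $s_i\ge\xi\gamma T/2$. For binary hypotheses the bits are deterministic and $Z_i=0$, so only this last condition on $T$ is needed. ∎

### C. Proof of Corollary 5

With $\varepsilon=1/m$, Lemma 3 has no exceptions, so (14) holds for all $i$. For $T\ge2000/\gamma^2$ we have $83/\gamma\le\gamma T/24$. Hence

$$(\gamma T/4-s_i)_+\le2(k_i-\gamma T/48)_++2(Z_i-\gamma T/48)_+ .$$

Take $\lambda\doteq\gamma/96\le\ln\beta$. Lemmas 2 and 3 and (12) give

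$$\frac1m\sum_ie^{\lambda k_i}\le e\beta\,(1+(\beta-1)\beta^2A)=O(1).$$

Apply $y_+\le e^{\lambda y}/\lambda$ to both terms and use (15). We get

$$G\doteq\mathbb E\left[\frac1m\sum_i\left(1-\frac{4s_i}{\gamma T}\right)_+\right]=O\!\left(e^{-\gamma^2T/9216}\right).$$

Let $z'\doteq2(z^*+\varrho)$, so that $F^Q(z')=F^Q(z^*)-\varrho\ln2$ and $a=4z'/(\gamma T)$. The function $F^Q$ is decreasing and 1-Lipschitz, so $F^Q(as_i)\le F^Q(z')+(z'-as_i)_+$. The expected surrogate risk is therefore at most $F^Q(z^*)-\varrho\ln2+z'G$. The condition on $T$ ensures $z'G\le\varrho\ln2$. ∎

### D. Proofs of Lemma 7 and Theorem 8

**Lemma 7.** The first claim follows from $\gamma<1$, and the second from $v+x\le2x+|v-x|$. Before taking the positive part, $\Lambda(v,a/r)$ equals $(1+\gamma)v-(1-\gamma)a/r$ for $r\le a/v$, and $(1+\gamma)a/r-(1-\gamma)v$ for $r\ge a/v$. This proves unimodality. With $y=vr/a$, the integral in (7) is $a$ times

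$$\int_{1/\sqrt R}^1\frac{(1+\gamma)y-(1-\gamma)}y\,dy+\int_1^{\sqrt R}\frac{(1+\gamma)-(1-\gamma)y}y\,dy .$$

These two integrals equal $2\gamma-(1-\gamma)\ln\sqrt R$ and $(1+\gamma)\ln\sqrt R-2\gamma$. Their sum is $\gamma\ln R$. ∎

**A common construction.** Call a nonnegative vector *$K$-valued* if it has at most $K$ distinct nonzero entries. Both lower bounds split the sample into $\lfloor m/N\rfloor$ blocks of some size $N$. A $K$-valued vector restricts to a $K$-valued vector on each block.

On each block, the weak learner returns some $\boldsymbol u$ with $\boldsymbol w\cdot\boldsymbol u\ge\gamma\|\boldsymbol w\|_1$. On leftover examples, it sets $u_i=1$. If the input is not $K$-valued, it returns $\boldsymbol u=\boldsymbol 1$. It is therefore a $\gamma$-weak learner on all inputs. To choose $\boldsymbol u$ on a block, we use the following duality, valid for any subspace $\mathcal V\subseteq\mathbb R^N$:

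$$\max\{\boldsymbol w\cdot\boldsymbol u:\|\boldsymbol u\|_\infty\le1,\ \boldsymbol u\perp\mathcal V\}=\min_{\boldsymbol z\in\mathcal V}\|\boldsymbol w-\boldsymbol z\|_1.\tag{16}$$

**Theorem 8.** Let $r_0\doteq K+\lceil1/\gamma\rceil$ and $N\doteq\lfloor8r_0R^K\rfloor$. Index a block by $r=r_0,\dots,r_0+N-1$, and put $g_r\doteq1/r$. Then

$$\sum_rg_r\ge\ln(1+N/r_0)\ge K\ln R+2 .$$

The sum of a nonnegative unimodal function over the integers $r\ge r_0$ is at most its integral plus its supremum on $[r_0,\infty)$. By Lemma 7, each $v>0$ therefore has $\sum_r\Lambda(v,g_r)\le\gamma\ln R+2\gamma/r_0$. Also, $|w_r-g_r|-\gamma w_r\ge\gamma g_r-\Lambda(w_r,g_r)$. For every $K$-valued $\boldsymbol w$, it follows that

$$\|\boldsymbol w-\boldsymbol g\|_1-\gamma\|\boldsymbol w\|_1\ge2\gamma-\frac{2\gamma K}{r_0}\ge\frac2{r_0}.$$

Applying this to $\boldsymbol w/\lambda$ gives, for $\lambda>0$ and trivially for $\lambda=0$,

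$$\|\boldsymbol w-\lambda\boldsymbol g\|_1-2\lambda/r_0\ge\gamma\|\boldsymbol w\|_1.\tag{17}$$

For $\lambda<0$, we have $\|\boldsymbol w-\lambda\boldsymbol g\|_1\ge\|\boldsymbol w\|_1$. By (16), the weak learner can answer with $\boldsymbol u\perp\boldsymbol g$. The margin vector of any linear combination is then orthogonal to $\boldsymbol g$ on each block. So each block contains a nonpositive margin.

For binary answers, maximize $\boldsymbol w\cdot\boldsymbol u$ over $\boldsymbol u\in[-1,1]^N$ subject to $\boldsymbol g\cdot\boldsymbol u\le-2/r_0$. The vector $-\boldsymbol1$ is feasible. By linear programming duality, the optimum is the minimum over $\lambda\ge0$ of the left side of (17), so it is at least $\gamma\|\boldsymbol w\|_1$.

An optimal vertex has at most one coordinate outside $\{-1,1\}$. Raising that coordinate to $1$ does not decrease $\boldsymbol w\cdot\boldsymbol u$ and leaves $\boldsymbol g\cdot\boldsymbol u\le0$. Nonnegative combinations preserve this inequality, so each block again contains a mistake. ∎

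### E. Proof of Theorem 9

We use the theorem of Kashin (1977) and Garnaev & Gluskin (1984) in its standard probabilistic form.

**Fact.** *There is an absolute $C_0\ge1$ with the following property. For $1\le d<N$, a uniformly random subspace $E\subset\mathbb R^N$ of codimension $d$ satisfies, with probability at least $3/4$,*

$$\|\boldsymbol z\|_2\le C_0\sqrt{\ln(eN/d)/d}\;\|\boldsymbol z\|_1\quad\text{for all }\boldsymbol z\in E .$$

**Lemma 12** *Let $C_1\doteq11C_0$ and $1\le d\le N/(64C_0^2)$. There is a subspace $U\subset\mathbb R^N$ of dimension at most $d+1$ such that:*

*(a) $\|\boldsymbol\mu\|_2\le C_1\|\boldsymbol\mu\|_1/\sqrt N$ for all $\boldsymbol\mu\in U$;*

*(b) every $\boldsymbol z\in U^\perp$ has at least $d/(4C_0^2\ln(eN))$ nonpositive coordinates.*

*Proof.* Draw $E$ as in the Fact. Then $E^\perp$ is uniformly random of codimension $N-d\ge N/2$. The projection of $\boldsymbol1$ on $E^\perp$ has expected squared norm $d$. With positive probability, the Fact holds for both $E$ and $E^\perp$, and this projection has norm at most $2\sqrt d$. Fix such an $E$. For all $\boldsymbol q\in E^\perp$,

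$$\|\boldsymbol q\|_2\le\frac{2C_0}{\sqrt N}\|\boldsymbol q\|_1,\qquad|\boldsymbol1\cdot\boldsymbol q|\le2\sqrt d\,\|\boldsymbol q\|_2\le\frac12\|\boldsymbol q\|_1 .$$

Let $U\doteq E^\perp+\mathbb R\boldsymbol1$. For $\boldsymbol\mu=\boldsymbol q+\lambda\boldsymbol1$, we have both $\|\boldsymbol\mu\|_1\ge N|\lambda|-\|\boldsymbol q\|_1/2$ and $\|\boldsymbol\mu\|_1\ge\|\boldsymbol q\|_1-N|\lambda|$. Hence $\|\boldsymbol q\|_1\le4\|\boldsymbol\mu\|_1$ and $N|\lambda|\le3\|\boldsymbol\mu\|_1$. The triangle inequality gives (a).

Claim (b) is clear for $\boldsymbol z=\boldsymbol0$. Otherwise, let $I$ be the set of negative coordinates of $\boldsymbol z$. Since $\boldsymbol z\perp\boldsymbol1$, we have $\|\boldsymbol z\|_1/2=\sum_{i\in I}|z_i|\le\sqrt{|I|}\,\|\boldsymbol z\|_2$. Since $\boldsymbol z\in E$, the Fact gives (b). ∎

**Parameters.** Let $L\doteq K\ln R+2$ and $Q\doteq e^L$. For an absolute constant $C_2$, put

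$$N\doteq\lceil(C_2Q/\gamma)^2\rceil,\qquad\ell\doteq\ln(26NQ/\gamma),\qquad d\doteq\left\lfloor\frac N{128C_1^2Q\ell}\right\rfloor .$$

We have $K\le(\ln Q)/(4\gamma)$, $\ell=O(\ln(C_2Q/\gamma))$ and $N/Q\ge C_2^2Q/\gamma^2$. So we can fix $C_2$ large enough that $d\ge K+1$ for all $K$ and $\gamma$. Take $U$ from Lemma 12.

Draw $r_1,\dots,r_N$ independently and uniformly from $[1,Q]$, and put $g_i\doteq(Q-1)/r_i$. Then $0<g_i\le Q$, $\mathbb Eg_i=L$ and $\mathbb Eg_i^2\le Q$. By (7),

$$\mathbb E\,\Lambda(v,\mu g_i)\le\mu\gamma\ln R\qquad\text{for all }v\ge0,\ \mu>0.\tag{18}$$

Write $\odot$ for the coordinatewise product. We will show that, with positive probability,

$$\|\boldsymbol w-\boldsymbol\mu\odot\boldsymbol g\|_1\ge\gamma\|\boldsymbol w\|_1\quad\text{for all }\boldsymbol\mu\in U\text{ and all }K\text{-valued }\boldsymbol w.\tag{19}$$

The case $\boldsymbol\mu=\boldsymbol0$ is trivial. By homogeneity we may assume $\|\boldsymbol\mu\|_1=N$, and then $\|\boldsymbol\mu\|_2\le C_1\sqrt N$.

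**Step 1: truncation.** Let $\tau(y)\doteq|y|-\gamma y\ge0$. Choose $\boldsymbol v\in\mathbb R_+^K$ whose entries include the nonzero values of $\boldsymbol w$, and define

$$Y_i(\boldsymbol\mu,\boldsymbol v)\doteq\min\Big\{2\gamma(\mu_i)_+g_i,\ \min_{j\in[K]}\tau(v_j-\mu_ig_i)\Big\}\ge0 .$$

We have $Y_i\le\tau(w_i-\mu_ig_i)$. This is immediate if $w_i\ne0$ or $\mu_i\le0$. In the remaining case, $\tau(-\mu_ig_i)=(1+\gamma)\mu_ig_i\ge2\gamma\mu_ig_i$. Therefore

$$\|\boldsymbol w-\boldsymbol\mu\odot\boldsymbol g\|_1-\gamma\|\boldsymbol w\|_1=\sum_i\tau(w_i-\mu_ig_i)-\gamma\,\boldsymbol\mu\cdot\boldsymbol g\ \ge\ \sum_iY_i-\gamma\,\boldsymbol\mu\cdot\boldsymbol g.\tag{20}$$

**Step 2: expectation.** Fix $(\boldsymbol\mu,\boldsymbol v)$. Note that $\Lambda(v,x)=(2\gamma x-\tau(v-x))_+$. For $\mu_i>0$, this gives $Y_i\ge2\gamma\mu_ig_i-\sum_j\Lambda(v_j,\mu_ig_i)$. By (18),

$$\mathbb EY_i\ge\gamma\mu_i(2L-K\ln R)=\gamma\mu_i(L+2).$$

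For $\mu_i\le0$ we have $Y_i=0$. Since $L\ge2$,

$$\sum_i\mathbb EY_i-\gamma L\sum_i\mu_i\ge2\gamma\|\boldsymbol\mu\|_1=2\gamma N.\tag{21}$$

**Step 3: the linear term.** The projection of $\boldsymbol g-L\boldsymbol1$ on $U$ has expected squared norm at most $(d+1)Q$. By Markov's inequality, with probability at least $3/4$, all normalized $\boldsymbol\mu\in U$ satisfy

$$\boldsymbol\mu\cdot\boldsymbol g-L\sum_i\mu_i\le C_1\sqrt N\cdot2\sqrt{(d+1)Q}\le N/2.\tag{22}$$

**Step 4: a uniform lower tail.** Independent nonnegative variables satisfy

$$\mathbb P\Big[\sum_i(Y_i-\mathbb EY_i)\le-y\Big]\le\exp\left(-\frac{y^2}{2\sum_i\mathbb EY_i^2}\right)\quad\text{for }y>0$$

(Maurer, 2003). Here $\sum_i\mathbb EY_i^2\le4\gamma^2QC_1^2N$. For fixed $(\boldsymbol\mu,\boldsymbol v)$, a deviation of $y=\gamma N/2$ thus has probability at most

$$\exp\left(-\frac N{32C_1^2Q}\right)\le e^{-4d\ell}.$$

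We now pass to a net. Since $\mu_ig_i\le NQ$, any $v_j\ge3NQ$ has $\tau(v_j-\mu_ig_i)\ge NQ\ge2\gamma(\mu_i)_+g_i$. Replacing such a $v_j$ by $3NQ$ changes no $Y_i$. So we may assume $\boldsymbol v\in[0,3NQ]^K$.

Round each $v_j$ down to a multiple of $\gamma/8$, which leaves at most $e^\ell$ choices for it. Cover $\{\boldsymbol\mu\in U:\|\boldsymbol\mu\|_1=N\}$ by an internal net of $\ell_1$ radius $\gamma N/(8Q)$. By the usual volume bound, at most $(1+16Q/\gamma)^{d+1}\le e^{(d+1)\ell}$ points are needed. There are thus at most $e^{(K+d+1)\ell}\le e^{2d\ell}$ pairs.

For every $\boldsymbol g$, each $Y_i$ is 2-Lipschitz in $\boldsymbol v$ for the sup norm and $2Q$-Lipschitz in $\mu_i$. Passing to the net therefore changes $\sum_iY_i$ by at most $\gamma N/2$, and the same holds for its expectation. By a union bound, with probability at least $1-e^{-2d\ell}>3/4$, all pairs $(\boldsymbol\mu,\boldsymbol v)$ satisfy

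$$\sum_iY_i\ge\sum_i\mathbb EY_i-\frac32\gamma N.\tag{23}$$

**Conclusion.** With positive probability, (22) and (23) both hold. By (21), the right side of (20) is then at least $2\gamma N-\frac32\gamma N-\frac12\gamma N=0$. This proves (19).

Fix such a $\boldsymbol g$, and let $\mathcal V\doteq\{\boldsymbol\mu\odot\boldsymbol g:\boldsymbol\mu\in U\}$. By (16) and (19), the weak learner can answer on each block with $\boldsymbol u\perp\mathcal V$. The margin vector $\boldsymbol s$ of any linear combination then has $\boldsymbol g\odot\boldsymbol s\in U^\perp$ on each block. Since $\boldsymbol g$ is positive, Lemma 12(b) shows that the fraction of mistakes in a block is at least

$$\frac d{4C_0^2N\ln(eN)}\ge\frac1{1024\,C_0^2C_1^2\,Q\ell^2}.$$

Finally, $Q=e^2R^K$ and $\ell=O(\ln(R^K/\gamma))$. The assumption on $m$ gives $m\ge N$, so the blocks cover at least half of the sample. ∎

### F. Proof of Corollary 10

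The lower bound in (1) is Theorem 9. For the upper bound, take $\xi\doteq1/(2+K\ln R)$ and choose $\varepsilon$ so that the right side of (5) equals $K$. Then

$$\varepsilon=\frac{e^{19}}\xi\exp\left(-\frac{K\ln R}{1+4\xi}\right)\le e^{23}(2+K\ln R)R^{-K}.$$

If $\varepsilon\le1$, apply Theorem 4 with $\delta=1/2$. Otherwise the bound is trivial.

For the upper bound on $K^*$, apply (5) with $\xi\doteq1/(2+\ln(1/\varepsilon))$. For the lower bound, let $(K,\varepsilon)$ be attainable. If $R^K\ge1/\varepsilon$, there is nothing to prove. Otherwise, Theorem 9 gives $\varepsilon\ge cR^{-K}/\ln^2(1/(\varepsilon\gamma))$, so

$$K\ln R\ge\ln(1/\varepsilon)-2\ln\ln(1/(\varepsilon\gamma))-O(1).$$

∎

### G. Proof of Theorem 11

Draw $\boldsymbol g$ uniformly from the probability simplex $\Delta\subset\mathbb R^m$, independently of the booster's seed. Normalize each query so that $\boldsymbol w\in\Delta$. If $\|\boldsymbol w-\boldsymbol g\|_1<2\gamma$, the weak learner returns $\boldsymbol u=\boldsymbol1$. Otherwise, it returns

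$$\boldsymbol u\doteq\boldsymbol z-(\boldsymbol g\cdot\boldsymbol z)\boldsymbol1,\qquad\text{where }\boldsymbol z\doteq\tfrac12\operatorname{sign}(\boldsymbol w-\boldsymbol g).$$

In the second case, $\|\boldsymbol u\|_\infty\le1$, $\boldsymbol g\cdot\boldsymbol u=0$ and $\boldsymbol w\cdot\boldsymbol u=\|\boldsymbol w-\boldsymbol g\|_1/2\ge\gamma$. So this is a $\gamma$-weak learner, and zero training error requires at least one query of the first kind.

For fixed $\boldsymbol w$, the first case implies $\boldsymbol g\in\boldsymbol w+\gamma(\Delta-\Delta)$. A convex body $P$ of dimension $n$ satisfies $\mathrm{vol}(P-P)\le\binom{2n}n\mathrm{vol}(P)\le4^n\mathrm{vol}(P)$ (Rogers & Shephard, 1957). The first case therefore has probability at most $(4\gamma)^{m-1}$.

For a fixed seed, all queries come from a list of at most $T2^B$ vectors that does not depend on $\boldsymbol g$. Averaging over the seed gives $1/2\le T2^B(4\gamma)^{m-1}$, which is the claim. ∎
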